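# Density Ratio Estimation from the Training Loss: Optimal Error Bounds for Vectorized Time Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A density ratio can be computed from the time score of a path joining the two densities. Yu et al. (2025) learn this score by vectorized conditional time score matching (CTSM-v) and bound the error of the resulting estimate. Their bound involves the score error under the target density, which training does not control. We prove a bound in terms of the training loss itself. Consider the variance-preserving path, arbitrary data in $[-1,1]^D$, and any network with excess CTSM-v loss at most $\varepsilon^2$ per coordinate. The network determines a normalized estimate whose KL error is at most $\min\{D^4\varepsilon^2,D\sqrt\varepsilon\}$, up to logarithms of $1/\varepsilon$. A matching lower bound shows that both regimes are optimal. We also give an explicit estimator that attains the rate $D\sqrt\varepsilon$ with polynomially many network evaluations, for targets with finite Fisher information.

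## 1. Introduction

The ratio of two distant densities is hard to estimate by classification. Rhodes et al. (2020) and Choi et al. (2022) therefore connect the densities by a path $p_t$ and accumulate the change in $\log p_t$. Yu et al. (2025) made the rate of change, called the time score, learnable by regression. Their vectorized objective CTSM-v, which has one output per coordinate, performed best in high dimensions.

Their main guarantee (Theorem 4 there) bounds the final error by the error of the network at time $t$ on samples from $p_1$. However, the network is trained at time $t$ on samples from $p_t$. Chen et al. (2026a) pass to the training loss at the price of a factor $e^L$, where $L$ is a Lipschitz constant of $\log p_t$. Later bounds assume a link between training risk and evaluation error (Chen et al., 2026b), or depend on a curvature constant of the model (Chen et al., 2026c). As Section 2 shows, a factor exponential in $D$ is unavoidable when an arbitrary network is simply integrated in time.

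We show that the CTSM-v loss nevertheless controls the density with polynomial factors, and we identify these factors.

First, in Section 3 we construct an estimator that uses the individual outputs of the network instead of their sum. Each output yields one coordinate of the Stein score through a one-dimensional Riccati equation. No second network is trained and the network is never differentiated.

Second, in Section 4 we bound the KL divergence by the excess loss, with no assumption of smoothness, overlap or isoperimetry. For small losses the bound is linear in the loss up to logarithms, whereas the earlier bound scales as the square root of the score error.

Third, we prove that no estimator can improve this bound by more than logarithmic factors.

## 2. Background

**Probability path.** Let $\mathcal P$ be the set of probability laws on $[-1,1]^D$. For $p\in\mathcal P$, the variance-preserving path $p_t$ is the law of

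$$X=tZ+\sigma\xi,\qquad \sigma=\sqrt{1-t^2},$$

where $Z\sim p$ and $\xi\sim\mathcal N(0,I)$ are independent. Thus $p_0=\mathcal N(0,I)$ and $p_1=p$. Any data can be mapped into the cube before training, for instance by a coordinatewise $\tanh$. Such a bijection preserves KL divergences and errors in log-density. Below, $C$ and $c$ denote positive absolute constants.

**Vectorized time score.** The regression function of CTSM-v is $s^p=(s^p_1,\dots,s^p_D)$, where

$$s^p_j(x,t)=\mathbb E[S_j\mid X=x],\qquad S_j=\frac{t(1-\xi_j^2)}{\sigma^2}+\frac{Z_j\xi_j}{\sigma}.$$

Equivalently, $s_j^p$ is the derivative of the log-density when only the time of coordinate $j$ is varied. The entries sum to $\partial_t\log p_t(x)$. By Theorem 3 of Yu et al. (2025), the excess CTSM-v loss of a measurable network $\hat s:\mathbb R^D\times(0,1)\to\mathbb R^D$, with uniform weighting, is

$$\mathcal E(p,\hat s)=\int_0^1\mathbb E_{p_t}\|\hat s(X,t)-s^p(X,t)\|^2\,dt .$$

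We write $\mathcal E_K$ when the integral is replaced by $\frac1K\sum_{k=1}^{K-1}$ over the times $t_k=k/K$.

**The existing bound.** Yu et al. set $\log\hat p_1=\log p_0+\frac1K\sum_k\sum_j\hat s_j(\cdot,t_k)$. If the time score is $L(x)$-Lipschitz in $t$, they prove

$$\mathrm{KL}(p_1,\hat p_1)^2\le\frac{\mathbb E_{p_1}L(X)^2}{2K^2}+\frac2K\sum_k\mathbb E_{p_1}\Big(\sum_j(\hat s_j-s_j^p)(X,t_k)\Big)^2. \tag{1}$$

Here $\hat p_1$ need not be normalized.

The last term can be large when the loss is negligible. Take a subset $A$ of the cube with $p(A)=1/2$, and let $\hat s_j=s^p_j+\mathbf 1\{x\in A,\ t\le1/2\}$. For $t\le 1/2$ we have $p_t(A)\le\mathbb P(|\xi_1|\le2/\sqrt3)^D\le0.76^D$. Hence $\mathcal E(p,\hat s)\le 0.76^DD$. Yet the time integral is wrong by $D/2$ on $A$ and correct elsewhere, an error that normalization cannot remove. For this network, Theorem 1 below gives an exponentially small error.

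## 3. A Novel Estimator of the Density Ratio

Fix $K\ge2$ and $\varepsilon\in(0,1]$. For a sufficiently large absolute constant $C_0$, put

$$\Lambda=C_0\sqrt{\log(K/\varepsilon)},\qquad H=K\Lambda^2,\qquad\Delta=\varepsilon^2K^{-3}\Lambda^{-4}.$$

### 3.1 Recovering the Stein Score

Let $u^p=\nabla\log(p_t/p_0)$ be the Stein score relative to the Gaussian. Appendix A shows that

$$\partial_ju^p_j+(u^p_j)^2-x_ju^p_j=-t\,s^p_j. \tag{2}$$

This is a Riccati equation on each line parallel to axis $j$. If $s_j^p$ is replaced by an approximation, its real solutions can blow up. We prevent this by adding a small imaginary part to the right side.

Draw $\vartheta$ uniformly from $[0,1]$. Define $\tilde s_j(x,t)$ by rounding $x_j$ down to the lattice $\Delta(\vartheta+\mathbb Z)$, evaluating $\hat s_j$ there, and clipping the result to $[-H,H]$. With the other coordinates $x_{-j}$ fixed, solve

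$$m'(y)+m(y)^2-y\,m(y)=t\big(\mathrm i\varepsilon-\tilde s_j(y,x_{-j},t)\big),\qquad m(-\Lambda)=\mathrm i. \tag{3}$$

If $|x_j|\le\Lambda$, let $\hat u_j(x,t)$ be $\operatorname{Re}m(x_j)$ clipped to $[-t\Lambda/\sigma,t\Lambda/\sigma]$. Otherwise let $\hat u_j(x,t)=0$.

### 3.2 Recovering the Density Ratio

We now apply a known likelihood ratio construction (see Section 5). Given $x$, draw an independent standard $D$-dimensional Brownian bridge $B$ on $[0,1]$. Set $Y_k=t_k^2x+B_{t_k^2}$ and $\hat v_k=\hat u(Y_k/t_k,t_k)/t_k$. Our estimate of $\log(p_1/p_0)(x)$ is

$$\hat\ell(x)=\sum_{k=1}^{K-1}\Big[\hat v_k\cdot(Y_{k+1}-Y_k)-\tfrac12\|\hat v_k\|^2(t_{k+1}^2-t_k^2)\Big]. \tag{4}$$

It uses $O(DK^4\Lambda^5\varepsilon^{-2})$ network evaluations. The associated density estimate is $\hat p(x)=p_0(x)\,\mathbb E_B\,e^{\hat\ell(x)}$.

## 4. Theoretical Guarantees

All proofs are in the appendices. For $\varepsilon\in(0,1]$, write

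$$\Gamma=\log(e/\varepsilon),\qquad\omega(D,\varepsilon)=\min\big\{D^4\varepsilon^2\Gamma^2,\ D\sqrt{\varepsilon\Gamma}\big\}.$$

**Theorem 1 (Error bound from the training loss).** *For every measurable $\hat s$ and every $\varepsilon\in(0,1]$, there is a law $\hat p\in\mathcal P$, depending only on $\hat s$ and $\varepsilon$, such that*

$$\mathrm{KL}(p,\hat p)\le C\,\omega(D,\varepsilon)\qquad\text{for every }p\in\mathcal P\text{ with }\mathcal E(p,\hat s)\le D\varepsilon^2 .$$

If $p$ has a density, replacing $\hat p$ by its normalized absolutely continuous part can only decrease the divergence. The theorem then also controls the log-ratio, because Pinsker's inequality gives

$$\mathbb E_p\Big|\log\frac p{p_0}-\log\frac{\hat p}{p_0}\Big|\le\mathrm{KL}(p,\hat p)+\sqrt{2\,\mathrm{KL}(p,\hat p)}. \tag{5}$$

Theorem 1 rests on a stability inequality for networks that are the vectorized time score of some law $q$. Integrating such a network over $[0,t]$ returns exactly $q_t$. The next result therefore applies to the estimator of Yu et al. itself, with exact integration.

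**Theorem 2 (Error bound for self-consistent models).** *For all $p,q\in\mathcal P$ and $\varepsilon\in(0,1]$,*

$$\mathrm{KL}(p,q)\le C\,\omega(D,\varepsilon)\Big(1+\frac{\mathcal E(p,s^q)}{D\varepsilon^2}\Big).$$

In fixed dimension, both theorems turn an excess loss of order $1/N$ into a KL error of order $N^{-1}\log^2N$. In comparison, (1) turns a squared score error of order $1/N$ into $N^{-1/2}$.

The next theorem shows that the exponents in $\omega$ are exact.

**Theorem 3 (Matching lower bound).** *There are absolute constants $D_0$ and $\varepsilon_0>0$ with the following property. For all $D\ge D_0$ and $0<\varepsilon\le\varepsilon_0$, there are a network $\hat s$ and a finite family $\mathcal F\subset\mathcal P$ of smooth densities such that*

$$\mathbb E_{p_t}\|\hat s-s^p\|^2\le D\varepsilon^2\qquad\text{for all }p\in\mathcal F,\ t\in(0,1),$$

*while every probability law $\hat p$ satisfies*

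$$\frac1{|\mathcal F|}\sum_{p\in\mathcal F}\mathrm{KL}(p,\hat p)\ge c\,\Gamma^{-44}\min\{D^4\varepsilon^2,D\sqrt\varepsilon\}.$$

Up to logarithms, a total excess loss of $D^{-3}$ is therefore necessary and sufficient to guarantee constant KL error. Also, one cannot simply replace $p_1$ by $p_{t_k}$ in the last term of (1), whichever normalized estimator is built from $\hat s$. As $K\to\infty$, that term alone would give $\mathrm{KL}\le\sqrt2D\varepsilon$, which Theorem 3 excludes.

The estimator of Theorem 1 comes from a minimax argument. The explicit estimator of Section 3 attains the second regime of $\omega$, up to logarithms and a discretization term. Let $\mathcal I(p)=\mathbb E_p\|\nabla\log(p/p_0)\|^2$ be the relative Fisher information, taken to be infinite unless $\sqrt{p/p_0}\in H^1(p_0)$.

**Theorem 4 (Error bound with $K$ steps).** *Let $p\in\mathcal P$, $\mathcal I(p)<\infty$ and $\mathcal E_K(p,\hat s)\le D\varepsilon^2$. Then the estimate $\hat p$ of Section 3.2 is a probability density, and*

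$$\mathbb E_\vartheta\,\mathrm{KL}(p,\hat p)\le\bar\kappa:=\frac{\mathcal I(p)}K+CD\sqrt\varepsilon\,\log^{3/4}\frac K\varepsilon .$$

*Moreover, with $Z\sim p$ and a single bridge, $\mathbb E|\hat\ell(Z)-\log(p/p_0)(Z)|\le\bar\kappa+\sqrt{2\bar\kappa}$.*

The main step is a guarantee at a single time, which needs no regularity of $p$ or of the network.

**Proposition 5 (Error bound for the Stein score).** *Let $p\in\mathcal P$, $t\in[1/K,1-1/K]$ and $\bar\varepsilon=\varepsilon+\varepsilon^{-1}\mathbb E_{p_t}(\hat s_j-s_j^p)^2$. Then (3) has a solution on $[-\Lambda,\Lambda]$, and*

$$\frac1t\,\mathbb E_\vartheta\mathbb E_{p_t}(\hat u_j-u^p_j)^2\le C\Big(\frac{\sqrt{\Lambda\bar\varepsilon}}\sigma+\Lambda\bar\varepsilon\Big).$$

## 5. Discussion

**Scope.** Inequality (1) holds for any path and for scalar time scores. Our results concern the variance-preserving path and the vectorized objective. We use uniform weighting, as (1) does. Under the weightings $\sigma^2$ and $\sigma^4/(1+t^2)$ of Yu et al., $\mathcal E_K$ is at most $K$ and $2K^2$ times the weighted excess loss on the grid, respectively. Theorem 4 therefore remains polynomial. We do not know whether the regime $D^4\varepsilon^2$ can be reached with polynomially many evaluations of an arbitrary network.

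**Connections with diffusion models.** Accurate Stein scores are known to give density estimates (Chewi et al., 2025), and Choi et al. (2022) already proposed learning them alongside time scores. Estimators based on path likelihoods, like (4), appear in Premkumar (2024) and He et al. (2025). The term $\mathcal I/K$ comes from the known analysis under finite Fisher information (Conforti et al., 2023; Koike, 2026; Kaneko and Nakano, 2026). What is new in Theorem 4 is that its only input is a vectorized time score.

**Connections with Schrödinger operators.** Equation (2) is the Riccati form of a Schrödinger equation. The imaginary shift in (3) is borrowed from the theory of Weyl's $m$-function; see Jitomirskaya and Last (1999) for a quantitative use. The lower bound combines tunnelling in a double well with a hidden parity. It is related to the insensitivity of Stein scores to mixture weights (Wenliang and Kanagawa, 2020). To our knowledge, the weighted inequalities in Lemmas 6 and 8 are new.

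## 6. Conclusion

On the variance-preserving path, an excess CTSM-v loss of $\varepsilon^2$ per coordinate determines the target to KL error $\min\{D^4\varepsilon^2,D\sqrt\varepsilon\}$, and no better, up to logarithms. The exponential cost of a change of measure can be avoided by using the outputs of the network separately.

## Appendix A. Useful Identities

Differentiating the Gaussian kernel gives

$$u^p(x,t)=\frac t{\sigma^2}\big(\mathbb E[Z\mid X=x]-tx\big)=\frac t\sigma\,\mathbb E[\sigma Z-t\xi\mid X=x]. \tag{6}$$

When $p$ is a point mass, (2) follows from (6) by substitution. After multiplication by $p_t/p_0$, (2) reads

$$(\partial_j^2-x_j\partial_j)(p_t/p_0)=-t\,p_ts_j^p/p_0 .$$

Both $p_t$ and $p_ts^p$ are linear in $p$, so (2) holds in general.

**Restriction to a line.** Fix $t$, $j$ and $x_{-j}$, and write $y=x_j$. Let $\varphi$ be the standard normal density on $\mathbb R$, and set

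$$f(y)=p_t(y,x_{-j}),\qquad\psi=f/\sqrt\varphi,\qquad g=\psi'/\psi=u_j^p-y/2 .$$

If $m'+m^2-ym=-ts_j^p+r$, then subtracting (2) shows that $\delta=m-u_j^p$ satisfies

$$\delta'+2g\delta+\delta^2=r. \tag{7}$$

**Tails.** Each variable $V$ among $X_j$, $\sigma u^p_j/t$ and $\sigma g$ satisfies $|V|\le\mathbb E[1+|\xi_j|\mid X]$. Jensen's inequality gives

$$\mathbb E_{p_t}e^{V^2/8}\le C. \tag{8}$$

## Appendix B. Proofs of Theorems 1 and 2

### B.1 An Interpolation Inequality

**Lemma 6.** *Let $p,q\in\mathcal P$ with $q\le2p$, and fix $t\in(0,1)$ and $j$. Put*

$$w=\sqrt{q_t/p_t}-1,\qquad \delta=u_j^q-u_j^p,\qquad r=t(s_j^p-s_j^q).$$

*For all $M>0$ and $\eta\in(0,1]$, with expectations under $p_t$,*

$$\mathbb E\delta^2\le C\Big[\eta M^2\,\mathbb Ew^2+\eta^{-1}\sqrt{\mathbb Ew^2\,\mathbb Er^2}+\mathbb E\,g^2\mathbf 1\{|g|>M/4\}\Big].$$

*Proof.* We work on one line. Equation (7) holds, $-1<w<1/2$, and $w'=(1+w)\delta/2$. By (6), $\delta$ is bounded. Since $f$ has Gaussian tails, all boundary terms at infinity below vanish.

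*Step 1: a differential inequality.* Define

$$F=w\delta\,\Theta,\qquad\Theta=\Big(\frac{M^2w^2+\delta^2}{\eta^4M^2w^2+\delta^2}\Big)^{1/4}\in[1,1/\eta].$$

As a function of $(\delta,w)$, $F$ is smooth away from the origin and homogeneous of degree two. It therefore extends to a $C^1$ function whose value and gradient vanish at the origin. Away from the origin, put

$$\alpha=\frac{\delta^2}{M^2w^2+\delta^2},\qquad\beta=\frac{\eta^4M^2w^2}{\eta^4M^2w^2+\delta^2},\qquad\theta=\frac{1+\alpha+\beta}2\in[\tfrac12,1].$$

Then $\partial_\delta F=\theta w\Theta$ and $\partial_wF=(2-\theta)\delta\Theta$. Using (7),

$$\frac{(\psi F)'}\psi=\Theta\Big[\Big(1+w-\theta\,\frac{1+3w}2\Big)\delta^2-(\alpha+\beta)gw\delta+\theta wr\Big].$$

The coefficient of $\delta^2$ is affine in $\theta$. It equals $(3+w)/4$ at $\theta=1/2$ and $(1-w)/2$ at $\theta=1$, so it is at least $1/4$.

The arithmetic–geometric mean inequality and $\Theta\le\min(\alpha^{-1/4},1/\eta)$ give

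$$\alpha|w\delta|\le\frac{\delta^2}{2M},\qquad\alpha\Theta\le1,\qquad\beta\Theta|w\delta|\le\frac{\eta Mw^2}2 .$$

If $|g|\le M/4$, it follows that $(\alpha+\beta)\Theta|gw\delta|\le\Theta\delta^2/8+\eta M^2w^2$. Otherwise the same quantity is at most $|g\delta|+|g|M/2\le\delta^2/8+4g^2$. Hence

$$\frac{(\psi F)'}\psi\ge\frac{\delta^2}8-\eta M^2w^2-\frac{|wr|}\eta-4g^2\mathbf 1\{|g|>M/4\}. \tag{9}$$

This also holds where $\delta=w=0$, since the left side is then zero.

*Step 2: the region $|y|>2$.* For $y\ge2$, (6) shows that $u_j^p$ and $u_j^q$ are at most $t/(1+t)\le1/2$. By (7),

$$(yf\delta^2)'=f\big[\delta^2+2yr\delta+y(y-u_j^p-2u_j^q)\delta^2\big]\ge f\big[y^2\delta^2/4+2yr\delta\big].$$

The left side has nonpositive integral over $[2,\infty)$. Apply Cauchy–Schwarz, and treat $y\le-2$ by reflection. This gives

$$\int_{|y|>2}fy^2\delta^2\le64\int fr^2. \tag{10}$$

*Step 3: integration.* Let $\tilde\psi=f\exp(\min(y^2,4)/4)$, so that $f\le\tilde\psi\le ef$. Almost everywhere,

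$$(\tilde\psi F)'/\tilde\psi=(\psi F)'/\psi-\tfrac12yF\,\mathbf 1\{|y|>2\}.$$

Multiply by $\tilde\psi$ and integrate over $y$, so that the left side vanishes. Insert (9) and $|F|\le|w\delta|/\eta$, and integrate over $x_{-j}$. Cauchy–Schwarz and (10) give the claim. ∎

### B.2 Proof of Theorem 2

We first reduce to $q\le2p$. Let $p'=(p+q)/2$. By linearity,

$$s^{p'}-s^q=\frac{p_t}{p_t+q_t}(s^p-s^q),$$

so $\mathcal E(p',s^q)\le\mathcal E(p,s^q)$. For $\phi(a)=a\log a-a+1$, the ratio $\phi(a)/\phi(\frac{1+a}2)$ is bounded on $[0,\infty)$: it is continuous, with limits $4$ at $a=1$ and $2$ at infinity. Hence $\mathrm{KL}(p,q)\le C\,\mathrm{KL}(p',q)$, and we may replace $p$ by $p'$.

Write $\mathcal E(p,s^q)=D\varepsilon_*^2$, which we may assume finite, and let $\kappa(t)=\mathrm{KL}(p_t,q_t)$. Joint convexity gives $\kappa(t)\le2Dt^2/\sigma^2$. The relative de Bruijn identity reads

$$\kappa'(t)=t^{-1}\,\mathbb E_{p_t}\|u^q-u^p\|^2 .$$

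It follows by summing the linear form of (2) over $j$ and integrating by parts. This is justified because the densities have Gaussian tails and $u^q-u^p$ is bounded.

Fix $T<1$ and let $h^2=\min(1,\kappa(T))$. The quantity $\mathbb Ew^2=\int(\sqrt{p_t}-\sqrt{q_t})^2$ is at most $\kappa(t)$, and $|w|\le1$. Thus $\mathbb Ew^2\le h^2$ for $t\le T$.

For $\eta_0\in(0,1]$, apply Lemma 6 with

$$\eta=\eta_0\,t^{1/4}\sigma^{1/2},\qquad M^2=C'\sigma^{-2}\log\frac e{\varepsilon t\sigma}.$$

For a large absolute constant $C'$, (8) bounds the last term of the lemma by $C\varepsilon^2t$. Also,

$$\int_0^1\frac{\eta M^2}t\,dt\le C\eta_0\Gamma,\qquad \int_0^1\eta^{-2}dt\le C\eta_0^{-2}.$$

Sum over $j$, integrate against $dt/t$, and apply Cauchy–Schwarz in $(j,t)$. For an absolute constant $C_1\ge1$, we obtain

$$\kappa(T)\le C_1D\big(\eta_0\Gamma h^2+h\varepsilon_*/\eta_0+\varepsilon^2\big).$$

Taking $\eta_0=\sqrt{\varepsilon/\Gamma}$ and using $h\le1$ gives

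$$\kappa(T)\le CD\sqrt{\varepsilon\Gamma}\,(1+\varepsilon_*/\varepsilon).$$

Taking instead $\eta_0=1/(2C_1D\Gamma)$ and using $h^2\le\kappa(T)<\infty$ gives

$$\kappa(T)/2\le2C_1^2D^2\Gamma\varepsilon_*\sqrt{\kappa(T)}+C_1D\varepsilon^2 ,$$

so $\kappa(T)\le CD^4\Gamma^2(\varepsilon^2+\varepsilon_*^2)$. Together, the two bounds give $\kappa(T)\le C\omega(D,\varepsilon)(1+\varepsilon_*^2/\varepsilon^2)$. Let $T\to1$ and use the weak lower semicontinuity of KL. ∎

### B.3 Proof of Theorem 1

Let $\mathcal C=\{p\in\mathcal P:\mathcal E(p,\hat s)\le D\varepsilon^2\}$, which we may assume nonempty. Take $p^1,\dots,p^n\in\mathcal C$ and a probability vector $\pi$, and put $q^\pi=\sum_a\pi_ap^a$.

By linearity, $s^{q^\pi}(x,t)$ is the mean of the vectors $s^{p^a}(x,t)$ with weights proportional to $\pi_ap^a_t(x)$. A weighted mean minimizes the weighted squared distance, so

$$\sum_a\pi_a\,\mathcal E(p^a,s^{q^\pi})\le\sum_a\pi_a\,\mathcal E(p^a,\hat s)\le D\varepsilon^2 .$$

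Theorem 2 now gives $\sum_a\pi_a\mathrm{KL}(p^a,q^\pi)\le2C\omega(D,\varepsilon)$ for every $\pi$.

The redundancy–capacity theorem (Kemperman, 1974; Haussler, 1997) states that, for any finitely many probability laws,

$$\min_\pi\max_a\mathrm{KL}(p^a,q^\pi)=\max_\pi\sum_a\pi_a\mathrm{KL}(p^a,q^\pi).$$

Consequently, the sets $\{q\in\mathcal P:\mathrm{KL}(p,q)\le2C\omega(D,\varepsilon)\}$, indexed by $p\in\mathcal C$, have the finite intersection property. They are weakly closed and $\mathcal P$ is weakly compact, so they have a common point $\hat p$. ∎

## Appendix C. Proof of Theorem 3

We build two one-dimensional densities that overlap with probability of order $1/n$. Changing their mixture weights moves the time score by only about $1/n^2$. We then hide a parity in each block of $n$ coordinates.

### C.1 The One-Dimensional Densities

Let $n$ be a sufficiently large integer and $a=\log n$. Define

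$$R(y)\propto\int_0^\infty v^{a^2-1}e^{vy-v^2/2}\,dv,\qquad R(0)=1 .$$

Write $T_th(y)=\mathbb E\,h(ty+\sigma\xi)$ and $\mathcal Ah=h''-yh'$. These operators commute. A change of variables gives $T_tR=t^{-a^2}R$, and integration by parts gives $\mathcal AR=a^2R$.

The function $b=R'/R>0$ therefore satisfies $b^2-yb=a^2-b'$. Here $b'$ is the variance of a $1$-strongly log-concave law, so $0\le b'\le1$ by the Brascamp–Lieb inequality. Solving the quadratic and integrating gives

$$|b(y)-a|\le1+|y|,\qquad|\log R(y)-ay|\le|y|+y^2/2. \tag{11}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(z)=\chi_0(a(1-|z|))^4$, and define the densities

$$f^+=\varphi R\chi/\mathcal Z,\qquad f^-(z)=f^+(-z),\qquad f=(f^++f^-)/2 .$$

By (11), $\mathcal Z\asymp n/a$. Along the path, $f_t^+=\varphi\,T_t(R\chi)/\mathcal Z$.

Let $s^\pm=\partial_t\log f^\pm_t$, $\pi_\pm=f_t^\pm/(2f_t)$ and $w_t=\pi_+-\pi_-$. Norms in this appendix are those of $L^2(f_t)$. With $O_t=\int\min(f_t^+,f_t^-)$, we have

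$$\partial_tw_t=2\pi_+\pi_-(s^+-s^-),\qquad 1-\|w_t\|^2=\int\frac{2f_t^+f_t^-}{f_t^++f_t^-}\in[O_t,2O_t]. \tag{12}$$

**Lemma 7.** *We have $\|w_1\|^{2n}\ge c$. For all $t\in(0,1)$, we have $\|\partial_tw_t\|^2\,\|w_t\|^{2n-2}\le a^{44}n^{-4}$.*

*Proof.* By (11), $O_1\le C(a/n)\int e^{-a|z|}dz\le C/n$. With (12), this proves the first claim.

For the second, let $t_*=a^{-2/a^2}$, so that $t_*^{-a^2}=a^2$. Then $\sigma_*^2=1-t_*^2$ satisfies $a^{-2}\le\sigma_*^2\le4a^{-2}\log a$.

*Case $t\le t_*$.* For $|y|\le1/a$ and large $a$, (11) gives

$$T_{t_*}\big(R(1-\chi)\big)(y)\le\sigma_*^{-1}\int_{|z|\ge1/2}\exp\Big((a+1)|z|+\frac{z^2}2-\frac{z^2}{8\sigma_*^2}\Big)dz\le1 .$$

Hence $T_{t_*}(R\chi)(y)\ge a^2R(y)-1\ge ca^2$ for such $y$, and $O_{t_*}\ge ca^2/n$.

Adding noise cannot decrease the overlap, so $O_t\ge O_{t_*}$. By (12), $\|w_t\|^{2n-2}\le e^{-ca^2}\le n^{-4}$. Moreover, Jensen's inequality gives $\int f_t^\pm(s^\pm)^2\le C\sigma^{-4}$. Thus $\|\partial_tw_t\|^2\le Ca^4$, which settles this case.

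*Case $t\ge t_*$.* Here $1-t\le1/a$. We first show that

$$\pi_-(y)\le Ca^3e^{-2a\min(y,1)}\qquad\text{for all }y. \tag{13}$$

This is trivial for $y<0$. For $0\le y\le1-1/a$, use

$$\pi_-(y)\le\frac{f_t^-(y)}{f_t^+(y)}=\frac{T_t(R\chi)(-y)}{T_t(R\chi)(y)} .$$

The numerator is at most $a^2R(-y)\le Ca^2e^{-ay}$. For the denominator, restrict to the event $-1/a\le\sigma\xi\le0$, which has probability at least $c/a$. On it, $\chi(ty+\sigma\xi)=1$ and $R(ty+\sigma\xi)\ge ce^{ay}$. This proves (13) in that range.

Let $\mathbb E_+$ denote expectation when $Z\sim f^+$. The ratio $f_t^-/f_t^+$ equals $\mathbb E_+[R(-Z)/R(Z)\mid X=y]$. Its derivative is a positive multiple of the conditional covariance of $Z$ with a decreasing function of $Z$. So the ratio is nonincreasing, and (13) extends to $y>1-1/a$.

Next, $\mathcal A(R\chi)=(a^2+\gamma)R\chi$, where $\gamma=(\chi''+(2b-z)\chi')/\chi$ on $\{\chi>0\}$. The fourth power in $\chi$ ensures that

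$$\chi\gamma^2\le Ca^4\,\mathbf 1\{1-1/a\le|z|\le1\}.$$

By (2), $-ts^+(y)=a^2+\mathbb E_+[\gamma(Z)\mid X=y]$. Since $s^-(y)=s^+(-y)$, the constant $a^2$ cancels in (12). Symmetry, $f_t\pi_+=f_t^+/2$ and Jensen's inequality give

$$\|\partial_tw_t\|^2\le C\,\mathbb E_+\big[\gamma(Z)^2\,\pi_+(X)\,\pi_-(X)^2\big].$$

Only two ranges of $Z$ contribute.

- If $Z\ge1-1/a$, then (13) gives $\pi_-(X)\le Ca^3n^{-2}e^{2a\sigma|\xi|}$. Also, $\mathbb E_+[\gamma^2\mathbf 1\{Z>0\}]\le Ca^4$.
- If $Z\le-1+1/a$, the same bound holds for $\pi_+(X)$. Also, $\mathbb E_+[\gamma^2\mathbf 1\{Z<0\}]\le Ca^4n^{-2}$.

Finally, $\mathbb Ee^{4a\sigma|\xi|}\le2e^{8a^2\sigma^2}\le2a^{32}$. Therefore $\|\partial_tw_t\|^2\le Ca^{42}n^{-4}$. As $\|w_t\|\le1$, the lemma follows for large $n$. ∎

### C.2 The Hard Family

Take $n=\min(D,\lfloor\varepsilon^{-1/2}\rfloor)$, which is large by the choice of $D_0$ and $\varepsilon_0$. Note that $a\le\Gamma$. Let $\theta=\frac12\varepsilon n^2\Gamma^{-22}\le\frac12$.

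Choose $J=\lfloor D/n\rfloor$ disjoint blocks $I_1,\dots,I_J$ of $n$ coordinates each. For $\tau\in\{\pm1\}^J$, define

$$p^\tau(x)=\prod_{j=1}^Df(x_j)\ \prod_{l=1}^J\Big(1+\tau_l\,\theta\prod_{j\in I_l}w_1(x_j)\Big).$$

Since $fw_1=(f^+-f^-)/2$, these are smooth probability densities on the cube. By linearity, $p_t^\tau$ has the same form with $f_t$ and $w_t$.

Let $\hat s$ be the vectorized time score of $f^{\otimes D}$. It agrees with $s^{p^\tau}$ in the coordinates outside the blocks. For $j\in I_l$, varying only the time of coordinate $j$ gives

$$s_j^{p^\tau}-\hat s_j=\frac{\tau_l\,\theta\,\partial_tw_t(x_j)\prod_{j'\in I_l\setminus\{j\}}w_t(x_{j'})}{1+\tau_l\,\theta\prod_{j'\in I_l}w_t(x_{j'})}.$$

By Lemma 7, its mean square under $p^\tau_t$ is at most $2\theta^2a^{44}n^{-4}\le\varepsilon^2$. This is the required accuracy.

The average of the $p^\tau$ is $f^{\otimes D}$. This mixture minimizes the average of $\mathrm{KL}(p^\tau,\hat p)$ over $\hat p$. Use additivity over blocks and the inequality $(1+v)\log(1+v)+(1-v)\log(1-v)\ge v^2$. For every $\hat p$,

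$$2^{-J}\sum_\tau\mathrm{KL}(p^\tau,\hat p)\ge\tfrac12J\theta^2\|w_1\|^{2n}\ge c\,\Gamma^{-44}Dn^3\varepsilon^2\ge c\,\Gamma^{-44}\min\{D^4\varepsilon^2,D\sqrt\varepsilon\}.\qquad∎$$

## Appendix D. Proofs of Proposition 5 and Theorem 4

### D.1 Stability of the Complex Riccati Equation

**Lemma 8.** *On $[y_0,y_1]$, let $\psi,\mu>0$ be $C^1$, let $g=\psi'/\psi$, and let $r$ be real, bounded and measurable. Let $\nu>0$. Suppose that $\delta$ is absolutely continuous, that $\operatorname{Im}\delta>0$, and that $\delta'+2g\delta+\delta^2=r+\mathrm i\nu$. With $Q=|\delta|^2/\operatorname{Im}\delta$,*

$$\int\psi|\delta|^{3/2}\,\mathbf 1\{\psi^2|\delta|\ge\mu^2\}\le C\Big[(\psi\sqrt Q+\mu)(y_0)+\int|\mu'|+\int\frac{\psi^2}\mu\Big(\nu+\frac{r^2}\nu\Big)\Big].$$

*Proof.* Put $\zeta=\operatorname{Re}\delta/\operatorname{Im}\delta$, $N=\sqrt{1+\zeta^2}$ and $P=\psi^2Q$. Then $|\delta|=Q/N$. Taking real and imaginary parts of the equation gives

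$$P'=\psi^2(2\nu+2\zeta r-\nu N^2),\qquad\zeta'=Q+(r-\nu\zeta)N^2/Q .$$

Let $G=\sqrt{P+\mu^2}$ and $\Psi(\zeta)=\int_0^\zeta(1+v^2)^{-3/4}dv$, so that $|\Psi|\le3$. Consider

$$\mathcal V=10G-P\Psi(\zeta)/G\in[7G,13G].$$

Its partial derivatives satisfy $|\partial_\mu\mathcal V|\le13$ and $\partial_P\mathcal V=\beta/G$, where $\beta=5-\Psi\,(1-P/(2G^2))\in[2,8]$. Therefore

$$\mathcal V'\le13|\mu'|+\frac{\psi^2}G\Big[\beta(2\nu+2\zeta r-\nu N^2)+N^{1/2}|r-\nu\zeta|-Q^{1/2}|\delta|^{3/2}\Big].$$

The first two terms in the bracket sum to at most

$$16\nu+17N|r|-\nu N^2\le16\nu+73r^2/\nu .$$

Integrate, using $\mathcal V(y_1)\ge0$ and $G\ge\mu$. Finally, $\psi^2|\delta|\ge\mu^2$ implies $P\ge\mu^2$, and then $\psi^2Q^{1/2}/G\ge\psi/\sqrt2$. ∎

### D.2 Proof of Proposition 5

We drop the superscript $p$. Note that $t\ge 1/K$ and $\sigma^2\ge1/K$. The choice of $C_0$ makes $e^{-c\Lambda^2}$ smaller than any required fixed power of $\varepsilon/K$.

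*Step 1: existence.* Solve the linear equation $h''-yh'=t(\mathrm i\varepsilon-\tilde s_j)h$ with $h(-\Lambda)=1$ and $h'(-\Lambda)=\mathrm i$. Then

$$\big(\varphi\operatorname{Im}(h'\bar h)\big)'=t\varepsilon\varphi|h|^2\ge0,$$

so $\operatorname{Im}(h'\bar h)>0$ throughout. Hence $h$ never vanishes, and $m=h'/h$ solves (3) with $\operatorname{Im}m>0$.

*Step 2: rounding and clipping.* We claim that

$$\mathbb E_\vartheta\mathbb E_{p_t}(\tilde s_j-s_j)^2\le C\varepsilon\bar\varepsilon. \tag{14}$$

Write $[\cdot]$ for clipping to $[-H,H]$. The rounded point is $X'=X-Ue_j$, where $U$ is uniform on $[0,\Delta]$ and independent of $X$. Differentiating the Gaussian kernel gives $\int|\partial_jp_t|\le1/\sigma$ and $\int|\partial_j(p_ts_j)|\le C/\sigma^3$. We split $\tilde s_j(X)-s_j(X)$ into three terms.

The first is $[\hat s_j](X')-[s_j](X')$. The densities of $X$ and $X'$ are within $\Delta/\sigma$ in $L^1$. Its mean square is therefore at most $\mathbb E_{p_t}(\hat s_j-s_j)^2+4H^2\Delta/\sigma$.

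The second is $[s_j](X')-[s_j](X)$. Since $p_t[s_j]$ is the median of $-Hp_t$, $p_ts_j$ and $Hp_t$,

$$p_t(x)\big|[s_j](x')-[s_j](x)\big|\le|(p_ts_j)(x')-(p_ts_j)(x)|+2H|p_t(x')-p_t(x)| .$$

Its mean square is thus at most $CH\Delta(\sigma^{-3}+H/\sigma)$.

The third is $[s_j](X)-s_j(X)$. By Jensen's inequality and $|S_j|\le2K(1+\xi_j^2)$, its mean square is at most $\mathbb E(|S_j|-H)_+^2\le CK^2e^{-c\Lambda^2}$.

Our parameter choices make all the remainders at most $C\varepsilon^2$, which proves (14).

*Step 3: applying Lemma 8.* Let $\delta=m-u_j$, $\rho=f/\varphi$ and $\lambda=t\sigma\bar\varepsilon$. By (7), Lemma 8 applies on each line, over $[-\Lambda,\Lambda]$, with

$$r=t(s_j-\tilde s_j),\qquad\nu=t\varepsilon,\qquad\mu=\sqrt\lambda\,\rho .$$

Here $\psi\ge f$, $\psi^2/\mu=f/\sqrt\lambda$ and $\mu^2/\psi^2=\lambda/\varphi$. At $y=-\Lambda$ we have $Q=1+u_j^2$, so $\psi\sqrt Q\le\sqrt\varphi\,(\rho+|\rho'|)$ there.

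The function $\rho$ is a mixture, over $z\sim p$, of probability densities in $x_{-j}$ multiplied by

$$\mathcal K(y)=\sigma^{-1}\exp\Big(\frac{z_j^2}2-\frac{(ty-z_j)^2}{2\sigma^2}\Big).$$

Since $|z_j|\le1$,

$$\mathcal K\le\frac C\sigma,\qquad|\mathcal K'|\le\frac C{\sigma^2},\qquad\int|\mathcal K'|\le\frac C\sigma,\qquad\int\mathcal K\le\frac Ct .$$

Integrate Lemma 8 over $x_{-j}$ and $\vartheta$, and use (14). This gives

$$\mathbb E\big[|\delta|^{3/2}\,\mathbf 1\{|X_j|\le\Lambda,\ |\delta|\ge\lambda/\varphi(X_j)\}\big]\le C\Big(\frac{e^{-\Lambda^2/4}}{\sigma^2}+\frac{\sqrt\lambda}\sigma+\frac{t\bar\varepsilon}{\sqrt\lambda}\Big)\le C\sqrt{\frac{t\bar\varepsilon}\sigma}.$$

*Step 4: conclusion.* Let $M=t\Lambda/\sigma$. On the event $\{|X_j|\le\Lambda,\ |u_j|\le M\}$ we have $|\hat u_j-u_j|\le\min(|\delta|,2M)$. Hence, on this event,

$$(\hat u_j-u_j)^2\le\sqrt{2M}\,|\delta|^{3/2}\,\mathbf 1\{|\delta|\ge\lambda/\varphi\}+2M\lambda/\varphi .$$

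The bound on $\int\mathcal K$ gives $\mathbb E[1/\varphi(X_j)]\le C/t$. So this event contributes at most $Ct(\sqrt{\Lambda\bar\varepsilon}/\sigma+\Lambda\bar\varepsilon)$.

By (8), the complement has probability at most $Ce^{-c\Lambda^2}$, and $\mathbb E(\hat u_j-u_j)^4\le CM^4$. By Cauchy–Schwarz it contributes at most $Ct\varepsilon$. ∎

### D.3 Proof of Theorem 4

Let $Y(\tau)=\tau Z+B_\tau$ for $\tau\in[0,1]$. If $Z\sim p_0$, then $Y$ is a Brownian motion, and $e^{\hat\ell(Z)}$ has mean one for every $\vartheta$. Thus $\hat p$ is a probability density.

Now let $Z\sim p$, so that $Y(t^2)/t\sim p_t$. Define $v(t^2)=u^p(Y(t^2)/t,t)/t$. We use the following standard properties of this drift (Föllmer, 1985; Lehec, 2013; see also Koike, 2026). In the filtration of $Y$, we have $dY=v\,d\tau+dW$ for a Brownian motion $W$, and $v$ is a martingale. Moreover,

$$\mathbb E\|v(\tau)\|^2\le\mathcal I(p),\qquad\mathrm{KL}(p,p_0)=\tfrac12\int_0^1\mathbb E\|v\|^2d\tau .$$

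Let $\hat v(\tau)=\hat v_k$ on $[t_k^2,t_{k+1}^2)$, with $\hat v_0=0$. Given $\vartheta$, this process is bounded and adapted. Therefore

$$\kappa:=\mathbb E\Big[\log\frac p{p_0}(Z)-\hat\ell(Z)\Big]=\frac12\int_0^1\mathbb E\|v-\hat v\|^2d\tau .$$

Jensen's inequality gives $\mathbb E_\vartheta\mathrm{KL}(p,\hat p)\le\kappa$. The variable in brackets is the log-likelihood ratio of two laws of $(Z,B,\vartheta)$. As in (5), its mean absolute value is at most $\kappa+\sqrt{2\kappa}$. It remains to show $\kappa\le\bar\kappa$.

Set $V_0=0$, $V_K=\mathcal I(p)$, and $V_k=\mathbb E\|v(t_k^2)\|^2$ otherwise. This sequence is nondecreasing. On the $k$th interval, the martingale property gives

$$\mathbb E\|v-\hat v\|^2\le V_{k+1}-V_k+t_k^{-2}\,\mathbb E_\vartheta\mathbb E_{p_{t_k}}\|\hat u-u^p\|^2,$$

where the last term is absent for $k=0$. The interval has length at most $2/K$, and at most $3t_k/K$ when $k\ge1$. By Proposition 5,

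$$\kappa\le\frac{\mathcal I(p)}K+\frac CK\sum_{k=1}^{K-1}\sum_{j=1}^D\Big(\sqrt{\frac{\Lambda\bar\varepsilon_{jk}}{1-t_k^2}}+\Lambda\bar\varepsilon_{jk}\Big),$$

where $\bar\varepsilon_{jk}$ is the value of $\bar\varepsilon$ for coordinate $j$ at time $t_k$. The hypothesis gives $\frac1K\sum_{j,k}\bar\varepsilon_{jk}\le2D\varepsilon$. Also, $\frac1K\sum_k(1-t_k^2)^{-1}\le1+\log K$. By Cauchy–Schwarz, the second term is at most

$$CD\sqrt{\Lambda\varepsilon\log K}+CD\Lambda\varepsilon\le CD\sqrt\varepsilon\,\log^{3/4}(K/\varepsilon).\qquad∎$$
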